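# Near-Optimal Search in Euclidean Space under Gap-Adjusted Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher walks in $\mathbb R^d$ to find a hidden target. At every point it visits, it is told its distance to the target up to a factor $c$. Cabello and Giannopoulos (2024) gave a strategy with competitive ratio $(10c)^{d+1}$, and a lower bound of roughly $(c/4)^{d-1}$ for $c\ge4$. These bounds leave open the exponent of $c$, the base of the exponential, and whether accurate predictions remove the exponential dependence on $d$.

We settle all three questions by treating the predictions as a gap-adjusted misspecification in the sense of Liu et al. (2025). For all $d\ge2$ and $c\ge1$, the optimal ratio is $\big((c+1/c)/2\big)^{d-1}$ up to a polynomial factor in $d$ alone, with or without randomization. In particular, it is polynomial exactly when $c-1=O(\sqrt{\ln d/d})$. When $c-1$ is below a small multiple of $1/\sqrt d$, the optimal deterministic ratio is $\Theta(1+(c-1)d^{3/2})$. The main upper bound combines phased elimination with an annulus separator whose exponential rate is sharp.

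## 1 Introduction

Searching for a hidden target is a basic problem of competitive analysis. The searcher starts at the origin of $\mathbb R^d$ and walks until it reaches an unknown point $x_*$. Its *competitive ratio* is the worst-case value of
$$\frac{\text{length walked}}{|x_*|}.$$
For $d\ge2$ no finite ratio is possible without side information. A natural kind of side information is an approximate distance, such as a signal strength or a learned heuristic.

**Definition 1 ($c$-Prediction; Cabello and Giannopoulos, 2024).** For $c\ge1$, a function $\lambda:\mathbb R^d\to[0,\infty)$ is a $c$-prediction for $x_*$ if
$$|p-x_*|\le\lambda(p)\le c\,|p-x_*|\qquad\text{for all }p.$$

Cabello and Giannopoulos achieve the ratio $(10c)^{d+1}$, even when $c$ is unknown. For $c\ge4$ they prove a lower bound of roughly $(c/4)^{d-1}$. To our knowledge these are the best known bounds. They differ by a factor of about $40^dc^2$. Moreover, the upper bound stays exponential as $c\to1$, although exact distances allow a ratio arbitrarily close to $1$.

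Our approach comes from misspecified linear bandits.

**Definition 2 ($\rho$-Gap-Adjusted Misspecification; Liu et al., 2023, 2025).** Let $f_0$ have maximum $f^*$. A function $f$ is a $\rho$-GAM approximation of $f_0$ if $|f(p)-f_0(p)|\le\rho\,(f^*-f_0(p))$ for all $p$.

Take $f_0(p)=-|p-x_*|$, so that the suboptimality gap is the distance to the target. Then $\lambda$ is a $c$-prediction exactly when $-2\lambda/(c+1)$ is a $\rho$-GAM approximation of $f_0$ with $\rho=(c-1)/(c+1)$. This lets us borrow the main idea of Liu et al. (2025):

> An error proportional to the gap shrinks along with the set of surviving candidates. One phase of elimination that makes progress can therefore be repeated forever.

**Contributions.** Write $\beta=(c+1/c)/2$.

- For $\rho\le1/(8\sqrt d)$, a least-squares strategy has ratio $O(1+\rho d^{3/2})$, which is optimal among deterministic strategies. The optimal deterministic ratio tends to $1$ exactly when $\rho d^{3/2}\to0$ (Theorem 6).
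- For every $c$, the optimal ratio lies between $\beta^{d-1}/(8\sqrt d)$ and $O(d^8\beta^{d-1})$. The upper bound is deterministic, and the lower bound allows randomization (Theorem 11).
- If $c$ is unknown, the upper bound grows by a factor $O(d)$ for $d\ge3$, and by $O(\ln 2c)$ for $d=2$ (Theorem 16).

**Technical novelty.** Least squares amplifies the error by $\sqrt d$, so the argument of Liu et al. stops at $\rho\approx1/\sqrt d$. Two tools cover the full range $\rho<1$.

1. For any candidate set, we find one point whose prediction eliminates about a $\beta^{-d}$ fraction of the candidates, whatever its value. The proof uses the isodiametric inequality and a second-moment computation.
2. We give one function that serves as a valid prediction at $p$ for every target in the unit ball, except those in two balls of radius $1/\beta$. This shows that $\beta$ is the right base.

Section 2 discusses earlier work, and Section 3 gives the model and the algorithms. Sections 4 and 5 analyze least squares and phased elimination. Section 6 concludes, and Appendix A states the classical facts we use.

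## 2 Related Work

Competitive search goes back to Beck and Newman (1970) and Baeza-Yates et al. (1993), whose doubling technique we use. Predictions have been studied on the line and the star (Angelopoulos, 2023) and in graphs (Banerjee et al., 2023; DePavia et al., 2024). The closest work is Cabello and Giannopoulos (2024). It introduced our model, and it also uses nets for the upper bound and volume for the lower bound. Moran and Nesterova (2025) study reconstruction from approximate distance queries, with no cost for movement.

The order $d^{3/2}$ also appears in the search for a hyperplane. Antoniadis et al. (2022) proved the upper bound for that problem. Ghomi and Wenk (2024) present a matching lower bound, due to Nazarov, for the corresponding problem on curves. Lemma 10 is a form of that known estimate, which we prove for completeness.

In bandits, the amplification of misspecification by $\sqrt d$ was studied by Du et al. (2020) and Lattimore et al. (2020). Under gap-adjusted misspecification, Liu et al. (2025) and H. Liu et al. (2024) show that phased elimination tolerates $\rho=O(1/\sqrt d)$. These works do not charge for travel. Hiding an instance behind an uninformative function is a standard lower-bound method for inexact oracles (Singer and Vondrák, 2015).

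Our elimination rule follows the halving principle of Littlestone (1988). Annulus separators are familiar from nearest-neighbor search (Indyk and Motwani, 1998; Har-Peled, 2011). The usual packing argument puts a fraction $(Cc)^{-d}$ of the points on each side, for some constant $C$. We need the exact base.

## 3 Preliminaries

### 3.1 Notations

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\omega_d$ for the volume of the unit ball, and $\#S$ for cardinality. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides absolute constants only. Put $D=|x_*|>0$ and $D_q=|q-x_*|$, and define
$$\rho=\frac{c-1}{c+1},\qquad \alpha=\frac{c^2-1}{c^2+1},\qquad \beta=\beta(c)=\frac{c+1/c}{2},\qquad \epsilon=\rho d^{3/2}.$$
Then $\rho\le\alpha\le2\rho$, $c^2=(1+\alpha)/(1-\alpha)$ and $1-\alpha^2=\beta^{-2}$. The function $\beta(\cdot)$ is increasing on $[1,\infty)$. It satisfies $c/2\le\beta(c)\le c$, and $\beta(sc)\le s\beta(c)$ for $s\ge1$.

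### 3.2 Problem Setup

A strategy traces a rectifiable curve from the origin, using only the values of $\lambda$ at points already visited. The curve may have infinitely many segments of finite total length. Its cost is the length walked until it reaches $x_*$.

Let $\mathrm{CR}(d,c)$ be the infimum, over deterministic strategies, of the supremum of $\mathrm{cost}/D$ over all targets and $c$-predictions. Define $\mathrm{CR}^{\rm rand}(d,c)$ in the same way, using expected cost on an instance fixed in advance. We regard a strategy as defined for every function $\lambda$, by letting it stop when its observations fit no target.

Squaring Definition 1 gives the form of the gap-adjusted condition that least squares uses.

**Proposition 3 (Self-bounding property).** Let $g(p)=|p-x_*|^2$ and $y(p)=2\lambda(p)^2/(c^2+1)$. Then $|y(p)-g(p)|\le\alpha g(p)\le2\rho\,g(p)$.

Both lower bounds use the function
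$$\lambda_\circ(p)=\sqrt{(1+\alpha)(1+|p|^2)}.$$
For a target $x$, let $\lambda_x(p)$ be the number in $[\,|p-x|,\,c|p-x|\,]$ closest to $\lambda_\circ(p)$. This is a $c$-prediction for $x$.

**Proposition 4 (Hiding).** Let $\Gamma$ be an initial part of the curve that a deterministic strategy traces when given $\lambda_\circ$. Suppose that
$$(1-\alpha)(1+|p|^2)\le|p-x|^2\le(1+\alpha)(1+|p|^2)\qquad\text{for all }p\in\Gamma.\tag{1}$$
Then on the instance $(x,\lambda_x)$ the strategy begins by tracing $\Gamma$, and $x\notin\Gamma$.

*Proof.* Condition (1) says $\lambda_\circ(p)/c\le|p-x|\le\lambda_\circ(p)$. Hence $\lambda_x=\lambda_\circ>0$ on $\Gamma$. ∎

### 3.3 Assumptions

The searcher knows $c$, except in Section 5.3. Only the least-squares algorithm needs a further assumption.

**Assumption 5 (Low error).** $0<\rho\le1/(8\sqrt d)$. In particular, $c\le1.2$.

### 3.4 Algorithms

The first algorithm has two subroutines. Each starts at a point $q$, sets $R=\lambda(q)/c\in[D_q/c,D_q]$, and returns an estimate $\hat w$ of the vector from its final position to $x_*$.

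**Probe$(q,\theta)$.** Set $a=4\rho\sqrt d\,R/\theta$. Visit the $2d$ points $q\pm ae_i$, returning to $q$ after each. Return the least-squares estimate
$$\hat w_i=\frac{y(q-ae_i)-y(q+ae_i)}{4a}.$$

**Zigzag$(q,v,\theta)$**, where $|v|=1$. Set $s=200\epsilon R/\theta^2$, $\ell=s/(d-1)$ and $a=s\theta/d$. Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $v^\perp$. Put $q_i=q+i\ell v$ and $p_i=\frac12(q_{i-1}+q_i)+au_i$. Walk through $q_0,p_1,q_1,\dots,p_{d-1},q_{d-1}$, ending at $q+sv$. Return $\hat w=(R-s)v+\sum_i\hat w_iu_i$, where
$$\hat w_i=\frac{\frac12\big(y(q_{i-1})+y(q_i)\big)-y(p_i)+a^2-\ell^2/4}{2a}.$$

**Algorithm 1 (Least Squares).**

1. If $\epsilon\ge400^{-2}$, start at $q=0$ and repeatedly walk to $q\leftarrow q+\mathrm{Probe}(q,1/2)$.
2. Otherwise set $\hat w=\mathrm{Probe}(0,1/40)$ and $\theta=1/20$. With $q$ the current position, repeat
$$\hat w\leftarrow\mathrm{Zigzag}(q,\hat w/|\hat w|,\theta),\qquad\theta\leftarrow\max(\theta/2,\,20\sqrt\epsilon).$$

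The second algorithm searches a ball $B(q,R)$ using a guess $\hat c\ge1$ for $c$.

**Algorithm 2 (Phased Elimination).** Input: the current position $q$, a radius $R$, and $\hat c$.

If $\hat c\le d$, repeat the following phase.

1. Walk to $q$, and give up if $\lambda(q)>\hat cR$.
2. Set $\delta=R/(10\hat cd)$ and $S=B(q,R+\delta)\cap\frac{2\delta}{\sqrt d}\mathbb Z^d$.
3. While $\#S\ge2$, walk to the point $p$ given by Lemma 14 for $S$ and $b=(1+1/d)\hat c$. If $\lambda(p)\le R/2$, set $S=\{p\}$. Otherwise keep only those $x\in S$ with $\lambda(p)/\hat c-\delta\le|x-p|\le\lambda(p)+\delta$.
4. Give up if $S$ is empty. Otherwise let $q$ be its element, and halve $R$.

If $\hat c>d$, set $S=B(q,R)$ and $\Delta=2R$, and repeat this phase instead.

1. Give up if $S$ is empty. Walk to some $q\in S$, and give up if $\lambda(q)>\hat c\Delta$.
2. Follow the tour of Lemma 15 with $r=(1-1/d)\Delta/(\hat c+1)$.
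3. Keep only those $x\in S$ with $|x-p|\le\lambda(p)\le\hat c|x-p|$ at every vertex $p$ of the tour. Set $\Delta\leftarrow(1-1/d)\Delta$.

Starting Algorithm 2 with $R=\lambda(0)$ could lose a factor $c$. The third algorithm first finds a better radius.

**Algorithm 3 (Search).** Input: $\hat c$. Put $n=\lceil\hat c/4\rceil$ and $R_j=2^j\lambda(0)/\hat c$ for $j\in\mathbb Z$.

1. Perform sweeps in increasing order of $j$. Sweep $j$ splits $[-R_j,R_j]^d$ into $n^d$ equal cubes. It visits their centers in snake order, starting and ending at the origin. The sweeps with $j\le0$ involve no decisions and form one curve of finite length.
2. After each sweep $j\ge0$, test whether some center $q$ visited so far has $\lambda(q)\le4\sqrt d\,R_j$.
3. When the test first succeeds, walk to $q$ and run Algorithm 2 with input $(q,4\sqrt d\,R_j,\hat c)$. If it gives up, return to the origin and stop.

## 4 Results of Least-Squares Algorithm

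**Theorem 6.** For all $c\ge1$, $\mathrm{CR}(d,c)\ge1+\epsilon/102$. Under Assumption 5, Algorithm 1 has competitive ratio
$$1+O\big(\epsilon\ln(2+1/\epsilon)\big).$$

**Remark 7.** Under Assumption 5 we obtain $\mathrm{CR}(d,c)=\Theta(1+\rho d^{3/2})$. As $d\to\infty$, the ratio stays bounded exactly when $c-1=O(d^{-3/2})$. It tends to $1$ exactly when $c-1=o(d^{-3/2})$.

*Proof.* Suppose $\epsilon\ge400^{-2}$. By Lemma 8, each round costs at most $(32\epsilon+3/2)D_q$ and at least halves $D_q$. The ratio is at most $3+64\epsilon$, which is $O(\epsilon)$ in this case.

Suppose $\epsilon<400^{-2}$. The first probe costs at most $640\epsilon D$. It finds the direction of $x_*$ to within an angle $\arcsin(1/40)\le1/20$. By induction, Lemma 9 applies to every call of Zigzag. Summing its length bounds shows that the cost is at most
$$D+640\epsilon D+600\epsilon\sum_{\text{calls}}D_q.$$
At most $\log_2(1/\epsilon)$ calls have $\theta>20\sqrt\epsilon$, and each has $D_q\le D$. Every later call multiplies $D_q$ by at most $2/3$. So the path converges to $x_*$, and the sum is at most $(\log_2(1/\epsilon)+3)D$.

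For the lower bound, fix a strategy. Let $\Gamma$ be its curve under $\lambda_\circ$, cut at length $L=\alpha d^{3/2}/102\ge\epsilon/102$. Lemma 10 gives a unit vector $x$ with $|\langle x,p\rangle|\le\alpha/2$ on $\Gamma$. Then both $x$ and $-x$ satisfy (1). Choose the sign so that the endpoint of $\Gamma$ has nonpositive inner product with $x$. On $(x,\lambda_x)$ the strategy traces $\Gamma$ and is then still at distance at least $1$ from $x$. Its cost is at least $L+1$. ∎

### 4.1 Estimation Analysis

Assumption 5 holds in this subsection.

**Lemma 8 (Probe).** If $\theta\ge4\rho\sqrt d$, then Probe$(q,\theta)$ walks at most $16\epsilon D_q/\theta$, and $|\hat w-(x_*-q)|\le\theta D_q$.

*Proof.* The length is $4da\le16\epsilon D_q/\theta$. With $g$ in place of $y$, the estimate would be exact. We have $a\le D_q$, so
$$g(q+ae_i)+g(q-ae_i)=2D_q^2+2a^2\le4D_q^2.$$
By Proposition 3, each coordinate has error at most $2\rho D_q^2/a$. The error vector therefore has norm at most $2\rho\sqrt d\,D_q^2/a=\theta D_q^2/(2R)\le\theta D_q$. ∎

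**Lemma 9 (Zigzag).** Suppose $20\sqrt\epsilon\le\theta\le1/20$, and the angle $\phi$ between $v$ and $x_*-q$ is at most $\theta$. Let $q'=q+sv$. Then:

1. The angle between $\hat w$ and $x_*-q'$ is at most $\theta/2$.
2. The length walked is at most $D_q-D_{q'}+600\epsilon D_q$.
3. $D_{q'}\le D_q$. If $\theta=20\sqrt\epsilon$, then $D_{q'}\le\frac23D_q$.

*Proof.* We have $s\le R/2\le D_q/2$, $a\le\ell\theta$ and $a=200\rho\sqrt d\,R/\theta$. Every visited point has $g\le4D_q^2$, so $|y-g|\le8\rho D_q^2$ there.

With $g$ in place of $y$, the formula for $\hat w_i$ would give exactly $\langle u_i,x_*-q'\rangle$. So the error orthogonal to $v$ has norm at most
$$8\rho\sqrt d\,D_q^2/a\le0.048\,\theta D_q.$$
The error along $v$ is $|R-D_q\cos\phi|$. Since $1-1/c\le2\rho\le\epsilon\le\theta^2/2$, both terms lie in $[(1-\theta^2/2)D_q,D_q]$. This error is thus at most $\theta D_q/40$.

The total error is below $\theta D_q/8$, while $D_{q'}\ge D_q/2$. So the angle is at most $\arcsin(\theta/4)\le\theta/2$, which proves the first claim.

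The length walked is $s\sqrt{1+4a^2/\ell^2}\le s(1+2\theta^2)$. Also,
$$D_{q'}^2\le(D_q-s)^2+sD_q\theta^2\le(D_q-s+s\theta^2)^2.$$
Hence the length is at most $D_q-D_{q'}+3s\theta^2$, and $3s\theta^2\le600\epsilon D_q$. The third claim follows from the same display, because $\theta=20\sqrt\epsilon$ gives $s=R/2\ge D_q/2.4$. ∎

### 4.2 Width Analysis

**Lemma 10 (after Nazarov; see Ghomi and Wenk, 2024).** For every curve $\Gamma$ from the origin of length $L$, there is a unit vector $x$ with $|\langle x,p\rangle|\le51L/d^{3/2}$ for all $p\in\Gamma$.

*Proof.* Cut $\Gamma$ into $k=\lfloor d/2\rfloor\ge d/3$ arcs of length $\ell=L/k$. Let $V$ be a subspace of dimension $m=d-k\ge d/2$ orthogonal to all their endpoints. Let $G$ be a standard Gaussian vector in $V$.

At level $j\ge1$, cut each arc into $2^j$ equal pieces. This gives $k2^j$ chords, each of length at most $\ell2^{-j}$. Let $\mathcal E$ be the event that $|\langle G,h\rangle|\le3j\ell2^{-j}$ for every $j$ and every chord $h$ of level $j$. By Lemma 17(d),
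$$\Pr(\mathcal E)\ge\prod_{j\ge1}\big(1-e^{-9j^2/2}\big)^{k2^j}\ge e^{-0.05k}.$$
The Chernoff bound gives $\Pr(|G|^2\le m/4)\le(e^{3/4}/4)^{m/2}\le e^{-0.3m}$, which is smaller. So some outcome in $\mathcal E$ has $|G|>\sqrt m/2$.

Every $p\in\Gamma$ is the start of an arc plus at most one chord from each level. Hence $|\langle G,p\rangle|\le3\ell\sum_jj2^{-j}=6\ell$. For $x=G/|G|$ we get $|\langle x,p\rangle|\le12\ell/\sqrt m\le51L/d^{3/2}$. ∎

## 5 Results of Phased Elimination Algorithm

### 5.1 Main Competitive Analysis

**Theorem 11.** For all $d\ge2$ and $c\ge1$,
$$\frac{\beta^{d-1}}{8\sqrt d}\le\mathrm{CR}^{\rm rand}(d,c)\le\mathrm{CR}(d,c)\le O\big(d^8\beta^{d-1}\big).$$
Algorithm 3 with $\hat c=c$ achieves the upper bound.

**Remark 12.** For fixed $d$, the optimal ratio is of order $c^{d-1}$. For fixed $c$,
$$\lim_{d\to\infty}\mathrm{CR}(d,c)^{1/d}=\frac{c+1/c}{2},$$
so every fixed $c>1$ forces an exponential ratio. Since $\beta-1=(c-1)^2/(2c)$, the ratio is polynomial in $d$ exactly when $c-1=O(\sqrt{\ln d/d})$.

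*Proof.* Steps 1 and 2 treat an arbitrary guess $\hat c$. Write $\hat\beta=\beta(\hat c)$.

**Step 1: Elimination.** We prove two claims about Algorithm 2.

- It always walks at most $O(d^7\ln^2d\cdot\hat\beta^{d-1}R)$.
- It never gives up if $c\le\hat c$ and $x_*\in B(q,R)$.

In any run that never gives up, the test at the start of each phase forces $|q-x_*|\le\lambda(q)\to0$. By the first claim, such a run reaches $x_*$.

*Case $\hat c\le d$.* Consider a step with $\lambda(p)>R/2$, and put $t=\lambda(p)/\hat c-\delta$. Since $\delta<\lambda(p)/(5\hat cd)$, we have $t>0$ and
$$\frac{\lambda(p)+\delta}{t}\le\hat c\,\frac{5d+1}{5d-1}\le b.$$
So all surviving candidates have $|x-p|\in[t,bt]$.

Let $r_0$ be the radius from Lemma 14. If $r_0<t$, all candidates with $|x-p|\le r_0$ are eliminated. Otherwise all candidates with $|x-p|>br_0$ are eliminated.

The diameter of $S$ is at most $4R$, which is at most $20d^{5/2}$ grid spacings. Also $\beta(b)^d\le e\hat\beta^d$. By Lemma 14, each step therefore removes a fraction $\Omega(\hat\beta^{-d}/(d^4\ln d))$ of $S$. Initially $\ln\#S=O(d\ln d)$, so a phase has $O(d^5\ln^2d\cdot\hat\beta^d)$ steps.

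All points visited in the phase lie within $O(dR)$ of $q$. Since $\hat\beta\le\hat c\le d$, the phase has length $O(d^7\ln^2d\cdot\hat\beta^{d-1}R)$. The radii halve, so the total length has the same order.

Now let $c\le\hat c$, and suppose $x_*\in B(q,R)$ at the start of a phase. Then $\lambda(q)\le\hat cR$. Some $\bar x\in S$ is within $\delta$ of $x_*$, and $\bar x$ passes every elimination test. The phase ends either with $S=\{\bar x\}$, or with $S=\{p\}$ and $\lambda(p)\le R/2$. In both cases the new center is within $R/2$ of $x_*$. By induction, the algorithm never gives up.

*Case $\hat c>d$.* We first show by induction that $\operatorname{diam}S\le\Delta$. Let $x,x'$ survive a phase, and take a vertex $p$ of the tour with $|x-p|\le r$. Then $|x'-p|\le\lambda(p)\le\hat cr$, so
$$|x-x'|\le(\hat c+1)r=(1-1/d)\Delta.$$
Next,
$$1+\frac{\Delta}{2r}\le\frac{\hat c+3}{2}\cdot\frac d{d-1}\le\hat\beta\Big(1+\frac3d\Big)\frac d{d-1}.$$
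Hence $(1+\Delta/2r)^{d-1}\le e^4\hat\beta^{d-1}$. By Lemma 15, a phase has length $O(d\ln d\cdot\hat\beta^{d-1}\Delta)$, including the walk to the next $q$. The values of $\Delta$ sum to at most $2dR$, so the total is $O(d^2\ln d\cdot\hat\beta^{d-1}R)$.

If $c\le\hat c$ and $x_*\in B(q,R)$, then $x_*$ stays in $S$. So $\lambda(q)\le\hat c\Delta$ in every phase, and the algorithm never gives up.

**Step 2: Finding the scale.** Let $M=\max(1,c/\hat c)$, and choose $i\in\mathbb Z$ with $R_i\in[D,2D)$. Sweep $i$ visits a center within $\sqrt d\,R_i/n\le4\sqrt d\,R_i/\hat c$ of $x_*$. At that center, $\lambda\le4\sqrt d\,MR_i$.

The test thus succeeds no later than the first $j\ge0$ with $R_j\ge MR_i$. Since $R_0\le MD$, the last sweep has $R_j\le4MD$.

We have $n\le\hat\beta$, because $n=1$ if $\hat c\le4$ and $n\le\hat c/2$ otherwise. So sweep $j$ has length at most $2R_j(\hat\beta^{d-1}+\sqrt d)$, and these bounds form a geometric series. The walk to $q$ has length at most $\sqrt d\,R_j$. A return to the origin at most doubles the total. Together with Step 1 and $\ln^2d=O(\sqrt d)$, this shows that Algorithm 3 walks at most
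$$O\big(d^8\,\beta(\hat c)^{d-1}\max(1,c/\hat c)\,D\big).\tag{2}$$
The input to Algorithm 2 satisfies $|x_*-q|\le\lambda(q)\le4\sqrt d\,R_j$. So the target is reached whenever $\hat c\ge c$. This proves the upper bound.

**Step 3: Lower bound.** Every ratio is at least $1$, so we may assume $\beta^d\ge2$. Draw $x$ uniformly from $B(0,1)$ and use the prediction $\lambda_x$. Fix a deterministic strategy, and let $\Gamma$ be its curve under $\lambda_\circ$, cut at length $L$.

For every real $\tau$,
$$|x-\tau p|^2=\tau|x-p|^2+(1-\tau)|x|^2-\tau(1-\tau)|p|^2.$$
If the left inequality of (1) fails at $p$, then $\tau=\alpha$ and $|x|\le1$ give $|x-\alpha p|^2<1-\alpha^2$. If the right inequality fails, then $\tau=-\alpha$ gives $|x+\alpha p|^2<1-\alpha^2$.

Recall that $1-\alpha^2=\beta^{-2}$. So (1) holds unless $x$ is within $1/\beta$ of $\alpha\Gamma\cup(-\alpha\Gamma)$, which is a single curve of length at most $2L$. By Proposition 4 and Lemma 17(c),
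$$\Pr(\mathrm{cost}\le L)\le\beta^{-d}+2L\,\frac{\omega_{d-1}}{\omega_d}\,\beta^{1-d}\le\frac12+L\sqrt d\,\beta^{1-d}.$$
Integrating the complementary probability over $L$ gives $\mathbb E[\mathrm{cost}]\ge\beta^{d-1}/(8\sqrt d)$. The same bound holds for a randomized strategy, by averaging over its random choices. Since $|x|\le1$, the theorem follows. ∎

### 5.2 Separation Analysis

In the next two lemmas, $S\subset\mathbb R^d$ is finite with $\#S\ge2$, and $\mu$ is the uniform distribution on $S$. Let $h$ be the smallest distance between two points of $S$, and let $\Phi=\operatorname{diam}(S)/h$.

**Lemma 13 (Two heavy balls).** Let $\gamma\ge1$, $K=\lceil3d\ln(6d\Phi)\rceil$ and $\eta=\gamma^{-d}/(6K)$. There are $r>0$ and points $z,z'$ with
$$|z-z'|\ge2\gamma r,\qquad\mu(B(z,r))\ge\eta,\qquad\mu(B(z',r))\ge\eta.$$

*Proof.* If $1/\#S\ge\eta$, take two points of $S$ and a small $r$. So assume $1/\#S<\eta$.

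Put $t_k=\frac h3\big(1+\frac1{2d}\big)^k$, so that $t_K\ge2d\operatorname{diam}S$. Let $X\sim\mu$, and let $U$ be independent and uniform on $B(0,1)$. Define
$$F_k=\mu\big(B(X+t_kU,\,t_k)\big).$$
A ball of radius $t_0$ contains at most one point of $S$, so $F_0<\eta$. With probability at least $1/2$ we have $|U|\le1-\frac1{2d}$. In that case the ball defining $F_K$ contains $S$, so $F_K=1$. Hence, for some $k<K$,
$$\Pr(F_k<\eta\le F_{k+1})\ge\frac1{2K}.$$

Put $Z=X+t_kU$ and $r=2t_{k+1}-t_k=(1+1/d)t_k$. The ball defining $F_{k+1}$ lies inside $B(Z,r)$. So the event above implies that $Z$ belongs to
$$W=\{z:\ \mu(B(z,t_k))<\eta\le\mu(B(z,r))\}.$$
The density of $Z$ at $z$ is $\mu(B(z,t_k))/(\omega_dt_k^d)$. On $W$ this is at most $e\eta/(\omega_dr^d)$. Therefore
$$\operatorname{vol}(W)\ge\frac{\omega_dr^d}{2eK\eta}=\frac3e\,\omega_d(\gamma r)^d.$$
By Lemma 17(a), $\operatorname{diam}W>2\gamma r$. Choose $z,z'\in W$ at distance at least $2\gamma r$. ∎

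**Lemma 14 (Annulus separator).** For every $b\ge1$, there are $r_0>0$ and a point $p$ within $d\operatorname{diam}S$ of the convex hull of $S$ such that
$$\min\big\{\mu(|x-p|\le r_0),\ \mu(|x-p|>br_0)\big\}=\Omega\Big(\frac{\beta(b)^{-d}}{d^4\ln(d\Phi)}\Big).$$

*Proof.* Put $a=(1+1/d)b$, and apply Lemma 13 with $\gamma=\beta(a)$. Note that $\gamma^d\le e\beta(b)^d$.

Let $X$ and $X'$ be uniform on $S\cap B(z,r)$ and $S\cap B(z',r)$. Let $m,m'$ be their means, and put $v=\mathbb E|X-m|^2$ and $v'=\mathbb E|X'-m'|^2$. By symmetry, assume $v\le v'$.

We have $|m-z|^2+v\le r^2$, and likewise for $m'$. So $\ell=|m-m'|$ satisfies
$$\ell\ge2\gamma r-2\sqrt{r^2-v}.$$
By Cauchy–Schwarz, $\sqrt{r^2-v}+\sqrt{\gamma^2-1}\sqrt v\le\gamma r$. These two inequalities give
$$\ell\ge2\sqrt{\gamma^2-1}\sqrt v=\frac{a^2-1}{a}\sqrt v,\qquad \ell\ge2(\gamma-1)r=\frac{(a-1)^2}{a}\,r.\tag{3}$$

Choose
$$p=m+\frac{m-m'}{a^2-1}.$$
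Since $a^2-1\ge2/d$, this point is within $d\operatorname{diam}S$ of $m$. Put $E=\mathbb E|X-p|^2$ and $E'=\mathbb E|X'-p|^2$. Then
$$E=\frac{\ell^2}{(a^2-1)^2}+v,\qquad E'=\frac{a^4\ell^2}{(a^2-1)^2}+v'.$$
By $v'\ge v$ and the first part of (3),
$$E'-a^2E\ge\frac{a^2\ell^2}{a^2-1}-(a^2-1)v\ge0.$$

Set $r_0^2=(1+1/d)E'/a^2$, so that $r_0^2\ge(1+1/d)E$. Markov's inequality gives
$$\Pr(|X-p|\le r_0)\ge\frac1{d+1}.$$

For the outer side, the second part of (3) gives
$$\sqrt{E'}\ge|m'-p|\ge\frac{a(a-1)}{a+1}\,r\ge\frac r{2d}.$$
So $|X'-p|\le|m'-p|+2r\le(1+4d)\sqrt{E'}$ always. Since $(br_0)^2=E'/(1+1/d)$,
$$E'\le\frac{E'}{1+1/d}+(1+4d)^2E'\,\Pr(|X'-p|>br_0).$$
Hence $\Pr(|X'-p|>br_0)\ge1/\big((d+1)(1+4d)^2\big)$. Each of the two balls has mass at least $\eta$, and multiplying by $\eta$ finishes the proof. ∎

**Lemma 15 (Covering tour).** Let $S\subset\mathbb R^d$ have diameter at most $\Delta$, let $q\in S$, and let $0<r<\Delta$. There is a closed polygonal tour through $q$ that has a vertex within $r$ of every point of $S$, and whose length is
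$$O\big(d\ln d\cdot\Delta\,(1+\Delta/2r)^{d-1}\big).$$

*Proof.* Put $r_j=2^jr$ and $z_j=\Delta/(2r_j)$. Let $J$ be the first index with $r_J\ge\Delta$, and let $P_J=\{q\}$.

For $j<J$, let $P_j$ be the centers of a smallest cover of $S$ by balls of radius $r_j$. The set $S$ lies in a convex body of diameter $\Delta$. So Lemma 17(a) and (b) give $\#P_j\le\vartheta_d(1+z_j)^d$.

Each ball of the cover meets $S$. Hence each point of $P_j$ is within $r_j+r_{j+1}=3r_j$ of a point of $P_{j+1}$, and we join it to one such point. This produces a tree rooted at $q$.

For $j<J$ we have $r_j(1+z_j)\le3\Delta/2$ and $1+z_j\le3z_j$. The length of the tree is therefore at most
$$\sum_{j<J}3r_j\vartheta_d(1+z_j)^d\le\frac92\vartheta_d\Delta\,(1+z_0)^{d-2}\sum_{j<J}3z_j\le27\vartheta_d\Delta\,(1+z_0)^{d-1}.$$
Traversing each edge twice gives the tour. ∎

### 5.3 Unknown-Accuracy Analysis

**Theorem 16.** There is a deterministic strategy that does not know $c$ and, for every $c\ge1$, has competitive ratio $O(d^9\beta^{d-1})$ if $d\ge3$, and $O(c\ln2c)$ if $d=2$.

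*Proof.* Run Algorithm 3 with the guesses $c_j=(1+1/d)^j$ for $j=0,1,\dots$. Each run either reaches the target or returns to the origin.

Let $J$ be the first index with $c_J\ge c$. Run $J$, if it is needed, reaches the target. It costs $O(d^8\beta^{d-1}D)$, because $\beta(c_J)^{d-1}\le e\beta^{d-1}$.

By (2) and $\beta(c_j)\le c_j$, a run $j<J$ costs $O(d^8c\,\beta(c_j)^{d-2}D)$. For $d=2$ there are $O(\ln2c)$ such runs. For $d\ge3$,
$$\sum_{j<J}c\,\beta(c_j)^{d-2}\le c\,\beta^{d-3}\sum_{j<J}c_j\le(d+1)c^2\beta^{d-3}\le4(d+1)\beta^{d-1}.\qquad∎$$

## 6 Conclusion

Approximate distance predictions are a case of gap-adjusted misspecification, and phased elimination is nearly optimal for searching with them. The optimal competitive ratio is $((c+1/c)/2)^{d-1}$ up to a polynomial in $d$. It stops being polynomial near $\rho=1/\sqrt d$, the same scale that limits the bandit analysis. The cost of travel creates a second transition at $\rho=d^{-3/2}$, below which the searcher walks barely farther than the straight line.

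Some gaps remain. We have not optimized the polynomial factor in Theorem 11, and we make no claim about the running time of Algorithm 2. The lower bound in Theorem 6 is proved only for deterministic strategies. For small $\epsilon$, our two bounds on $\mathrm{CR}-1$ differ by a factor $\ln(1/\epsilon)$. In the plane, our strategy for unknown $c$ loses a factor $\ln2c$.

## Appendix A. Technical Lemmas

**Lemma 17 (Classical facts).**

(a) *Isodiametric inequality.* A bounded measurable set $W\subset\mathbb R^d$ satisfies $\operatorname{vol}(W)\le\omega_d(\operatorname{diam}W/2)^d$.

(b) *Covering (Rogers, 1957; Rogers and Zong, 1997).* There is $\vartheta_d=O(d\ln d)$ such that every convex body $C\subset\mathbb R^d$ can be covered by at most $\vartheta_d\operatorname{vol}(C+B(0,r))/(\omega_dr^d)$ balls of radius $r$.

(c) *Tubes (Hotelling, 1939; Johnstone and Siegmund, 1989).* The points within distance $r$ of a curve of length $\ell$ have volume at most $\omega_dr^d+\omega_{d-1}r^{d-1}\ell$. For $d\ge2$, log-convexity of the Gamma function gives $\omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$.

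(d) *Gaussian slabs (Šidák, 1967).* For countably many jointly Gaussian centered variables $\xi_i$ and thresholds $t_i\ge0$,
$$\Pr\big(|\xi_i|\le t_i\text{ for all }i\big)\ge\prod_i\Pr(|\xi_i|\le t_i).$$
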